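# Statistical Costs of Perturbing the Cosine Router in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbed cosine router adds a constant $\tau_1$ to the norms of the expert embeddings and a constant $\tau_2$ to the norms of the tokens. We ask how the accuracy of the learned router depends on the size of these constants. For an over-specified mixture of experts with fewer than twice the true number of experts, we prove that $n$ samples determine the router to accuracy of exact order

$$\max\Big\{n^{-1/4},\ \min\big\{\tau_1,\ (n\tau_2^2)^{-1/4},\ n^{-1/(2r)}\big\}\Big\},$$

uniformly over $(\tau_1,\tau_2)\in[0,1]^2$. Thus no perturbation improves on the vanilla cosine router, and intermediate ones can be polynomially worse. The cause is a Helmholtz equation satisfied by the gates, which makes duplicated experts almost invisible when their embeddings form a spherical design. With $m-1$ spare experts in dimension $d$, the exponent $r$ exceeds $2$ exactly when $m>d$. It equals $m$ when $d=2$, and it has order $m^{1/(d-1)}$ under a balance condition on the weights. We also determine the rate for wider models, and we show that the least squares estimator itself exhibits the slow rates.

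## 1 Introduction

A mixture of experts (MoE) combines several predictors with input-dependent weights produced by a router (Jacobs et al., 1991). The cosine router of Chi et al. (2022) normalizes both the token and the expert embeddings before taking their inner product. Nguyen et al. (2025a) began its statistical study. They obtained non-polynomial lower bounds for estimating its parameters, and proposed adding positive constants to the two norms. For fixed constants, they state the rate $(\log n/n)^{1/4}$ for over-specified parameters.

That work belongs to a literature in which partial differential equations (PDEs) among parameters determine estimation rates. Ho and Nguyen (2016) tied the rate in Gaussian mixtures to a polynomial system arising from the heat equation. Zhang and Zhang (2026) recently determined the order of that system using Gauss–Hermite quadrature. They also observed that replicating all experts with a common gate shift leaves a softmax MoE unchanged. Nguyen et al. (2023) treated softmax gating with losses defined modulo translations, and Nguyen et al. (2024, 2025b) gave $(\log n/n)^{1/4}$ bounds for least squares under strong identifiability.

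These results do not say how large the perturbations should be, or whether the two play the same role. We answer both questions.

**Problem setting.** Let $d\ge2$ and $\tau=(\tau_1,\tau_2)\in[0,1]^2$. A model $G$ is a finite list of atoms $(w_i,\beta_i,\eta_i)$ with $\sum_iw_i=1$, where $\log w_i$ is the router bias. Put

$$u_i=\frac{\beta_i}{\|\beta_i\|+\tau_1},\qquad \phi(x)=\frac{x}{\|x\|+\tau_2},\qquad \pi_i(x)=\frac{w_i\exp(u_i^\top\phi(x))}{\sum_l w_l\exp(u_l^\top\phi(x))},$$

and $g_G(x)=\sum_i\pi_i(x)h(x,\eta_i)$. The vanilla router is the case $\tau=0$. We observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i=g_{G_*}(X_i)+\varepsilon_i$. The noise is standard Gaussian and independent of the inputs. The true model $G_*$ has $k_*\ge2$ atoms.

**Least squares estimation.** Fix $k>k_*$, and let $\mathcal G_k$ be the models with at most $k$ atoms that satisfy (A.2) below. The least squares estimator (LSE) $\widehat G_n$ is any measurable minimizer of $\sum_i(Y_i-g_G(X_i))^2$ over $\mathcal G_k$. We write $m=k-k_*+1$.

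**Universal assumptions.**

*(A.1) Inputs.* The law $\mu$ has a density and a compact support that avoids the origin. We fix a closed annulus $\mathcal X\not\ni0$, centered at the origin, whose interior contains this support and the unit sphere $\mathbb S$.

*(A.2) Parameters.* We require $w_i\ge w_{\min}>0$, $0<\ell_-\le\|\beta_i\|\le\ell_+$, and $\eta_i\in\Omega$, a compact box in $\mathbb R^q$. The expert function $h$ is real-analytic near $\mathbb R^d\times\Omega$.

*(A.3) True model.* The $\eta_j^*\in\Omega$ are distinct, $\ell_-<\|\beta_j^*\|<\ell_+$, and $w_1^*\ge\dots\ge w_{k_*}^*>2w_{\min}$. We write $\kappa=w_{\min}/w_1^*$.

**Technical challenges.** Perturbing the embedding norm removes the first-order PDE found by Nguyen et al. (2025a). However, the function $F(x,u)=\exp(u^\top\phi(x))$ also satisfies

$$\Delta_uF=\|\phi(x)\|^2F,\qquad \|\phi(x)\|^2=1-O(\tau_2).\tag{1}$$

At $\tau_2=0$ this is a Helmholtz equation. Averaging $F$ over a small sphere in $u$ then multiplies it by a constant, which the bias can absorb.

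The vanilla router is protected because its vectors $u_i$ lie on $\mathbb S$, which contains no small full-dimensional sphere. Taking $\tau_1>0$ thickens $\mathbb S$ into a shell and removes this protection. Taking $\tau_2>0$ breaks the equation, but only by an amount of order $\tau_2$. Our bounds must remain uniform as either constant vanishes.

**Main contributions.**

**1. Phase diagram.** We determine the accuracy of the router up to constants, for every $\tau$ and every $k>k_*$ (Theorem 2 and Table 1). The LSE attains it without logarithmic factors. We also prove lower bounds for the LSE at the fixed true model (Theorem 3).

**2. Design exponent.** We relate the slowest rate to spherical designs, and find its growth with the number of spare experts (Theorem 4).

*Table 1: Exact order of the router accuracy, under the conditions of Theorem 2.*

| Perturbation | $k<2k_*$, $m\le d$ | $k<2k_*$, $m>d$ | $k\ge2k_*$ |
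|---|---|---|---|
| $\tau_1=0$, any $\tau_2$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $\tau_1=\tau_2=n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $\tau_1>0$ fixed, $\tau_2=0$ | $n^{-1/4}$ | $n^{-1/(2r)}$, $r\ge3$ | not identifiable |
| $\tau_1,\tau_2>0$ fixed | $n^{-1/4}$ | $n^{-1/4}$ | not identifiable |

**Outline.** Section 2 states the rates, Section 3 studies the exponent, and Section 4 draws practical consequences. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $d\omega$ for the uniform probability measure on $\mathbb S$. We set $\operatorname{osc}N=\max_{\mathbb S}N-\min_{\mathbb S}N$ and $1/0=\infty$. Constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $k$, $G_*$ and the objects in the assumptions. They never depend on $\tau$, $n$ or the fitted model.

## 2 Convergence Rates under the Perturbed Cosine Router

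We start with the regression function.

**Theorem 1.** *If the data are generated by any $G'\in\mathcal G_k$, then $\mathbb E\|g_{\widehat G_n}-g_{G'}\|_\mu^2\lesssim1/n$, uniformly in $G'$.*

The proof is in Appendix A.1. To pass from this bound to the router, we need the experts not to imitate the gates.

Let $\mathcal F$ consist of the functions $x\mapsto\Psi(x/\|x\|,1/\|x\|)$ with $\Psi$ real-analytic near $\mathbb S\times[0,\infty)$. Such a function is called *positive* if $\Psi>0$ on $\mathbb S\times[0,\infty)$. Every gate is a positive member of $\mathcal F$.

**Definition 1 (Radial identifiability).** Take distinct $\eta_1,\dots,\eta_L\in\Omega$ and functions $A_l\in\mathcal F$, $B_l\in\mathcal F^q$. Take also finite sums $S_l=\sum_ic_{li}\xi_{li}\xi_{li}^\top$ with positive $c_{li}\in\mathcal F$ and $\xi_{li}\in\mathbb R^q$. The expert function is *radially identifiable* if every identity

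$$\sum_l\Big[A_lh(\cdot,\eta_l)+B_l^\top\nabla_\eta h(\cdot,\eta_l)+\langle S_l,\nabla_\eta^2h(\cdot,\eta_l)\rangle\Big]=0\quad\text{on }\mathcal X$$

forces $A_l$, $B_l^\top\nabla_\eta h(\cdot,\eta_l)$ and $S_l$ to vanish for all $l$.

**Example.** The expert $\sigma(a^\top x+b)$ is radially identifiable when $\sigma$ is tanh, sigmoid or GELU and the first coordinate of $a$ is positive on $\Omega$. This is Proposition 1 in Appendix C.

**Voronoi loss.** Adapting Manole and Ho (2022), assign atom $i$ of $G$ to an index $j(i)$ minimizing $\|\eta_i-\eta_j^*\|$. Let $\mathcal A_j=\{i:j(i)=j\}$ be the $j$-th cell. The *router error* is

$$\rho(G)=\max_{i,l}\|e_i-e_l\|,\qquad e_i=u_i-u^*_{j(i)}.$$

The function $(e_i-e_l)^\top\phi(x)$ is the input-dependent part of the error in the log-odds of gates $i$ and $l$.

This loss ignores two changes that alter no gate. The first is rescaling $\beta_i$ when $\tau_1=0$, which produces the non-polynomial bounds in Theorem 2 of Nguyen et al. (2025a). The second is adding a common vector to all the $u_i$. A small shift of this kind is always possible when $\tau_1>0$, so their Theorem 4 must be read modulo shifts.

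**Design exponent.** A *cloud of radius $\epsilon$* consists of at most $m$ points $z_i\in\mathbb R^d$ with $\max_i\|z_i\|=\epsilon$, together with probability weights $v_i$. Its transform is $N(y)=\sum_iv_i\exp(z_i^\top y)$. For $0<\kappa\le1$ and $0<\epsilon\le4$, define

$$\psi(\kappa,\epsilon)=\min\{\operatorname{osc}N:\ \text{clouds of radius }\epsilon\text{ with all }v_i\ge\kappa\}.$$

This function is positive by Lemma 4, and it is globally subanalytic. For such a family, the piecewise uniform asymptotics theorem (van den Dries and Miller, 1996) gives

$$\psi(\kappa,\epsilon)\asymp\epsilon^{r}\qquad(\epsilon\to0),$$

with a rational exponent $r=r(d,m,\kappa)$ that takes finitely many values as $\kappa$ varies. Since $r$ is non-increasing in $\kappa$, it has finitely many jumps.

For the rest of this section, $h$ is radially identifiable and one of the following holds.

*(B.1)* We have $k<2k_*$ and $\kappa<1/m$, and $\kappa$ is not a jump point of $r$. The condition on $\kappa$ allows the heaviest expert to be split evenly into $m$ parts.

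*(B.2)* We have $k\ge2k_*$, and the unit vectors $\beta_j^*/\|\beta_j^*\|$ do not lie in a common affine hyperplane.

**Theorem 2.** *Uniformly over $\delta\in(0,1]$ and $\tau\in[0,1]^2$,*

$$\sup\big\{\rho(G):G\in\mathcal G_k,\ \|g_G-g_{G_*}\|_\mu\le\delta\big\}\asymp M(\delta,\tau),$$

*where*

$$M(\delta,\tau)=\begin{cases}\max\big\{\delta^{1/2},\ \min\{\tau_1,\ (\delta/\tau_2)^{1/2},\ \delta^{1/r}\}\big\}&\text{under (B.1)},\\[2pt] \max\{\delta^{1/2},\ \tau_1\}&\text{under (B.2)}.\end{cases}$$

The proof is in Appendix A.3. At the statistical resolution $\delta=n^{-1/2}$, the theorem has three consequences.

**(i) The vanilla router is optimal.** The rate is never better than $n^{-1/4}$, and $\tau_1=0$ achieves it.

**(ii) The two perturbations act in opposite directions.** The rate is non-decreasing in $\tau_1$ and non-increasing in $\tau_2$. Suppose that (B.1) holds, $m>d$, and $\tau_1>0$ is fixed. Then the token perturbation has no effect until $\tau_2$ exceeds $n^{-1/2+1/r}$. It restores the rate $n^{-1/4}$ only when it has constant order.

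**(iii) Equal perturbations give a non-monotone rate.** Under (B.1) with $m>d$ and $\tau_1=\tau_2=s$, the rate is

$$n^{-1/4}\ \text{ for } s\le n^{-1/4},\qquad s\ \text{ for } n^{-1/4}\le s\le n^{-1/6},\qquad n^{-1/4}s^{-1/2}\ \text{ for } s\ge n^{-1/6}.$$

We now turn to estimation. A *spherical $t$-design* is a finite subset of $\mathbb S$ whose average integrates every polynomial of degree at most $t$ exactly. Let $t=t(d,m)$ be the largest strength achievable with at most $m$ points, and put

$$\epsilon_n=\min\{(n\tau_2^2)^{-1/4},\ n^{-1/(2t+2)}\}.$$

**Theorem 3.** *Let $\rho_n=M(n^{-1/2},\tau)$.*

*(a) We have $\mathbb E\rho(\widehat G_n)\lesssim\rho_n$ and $\mathbb E\max_i\|\widehat\eta_i-\eta^*_{j(i)}\|\lesssim n^{-1/4}$.*

*(b) Some $G'\in\mathcal G_k$ has $\rho(G')\gtrsim\rho_n$, although the laws of the sample under $G'$ and $G_*$ are within total variation distance $1/2$.*

*(c) For $n\ge C$, we have $\mathbb P_{G_*}(\rho(\widehat G_n)\ge n^{-1/4})\ge c$. If (B.1) holds and $\tau_1\ge C\epsilon_n$, then also $\mathbb P_{G_*}(\rho(\widehat G_n)\ge\epsilon_n)\ge c$.*

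The proof is in Appendix A.4. Part (b) shows that, in every phase, no test can reliably exclude a router error of order $\rho_n$. Part (c) shows that least squares really makes such errors. For example, suppose that $r=t+1$, $\tau_1>0$ is fixed and $\tau_2=0$. Then $\mathbb E\rho(\widehat G_n)\asymp n^{-1/(2r)}$.

## 3 The Design Exponent

Let

$$D_p=\binom{d+p-1}{p}+\binom{d+p-2}{p-1}$$

be the dimension of the space of polynomials of degree at most $p$ on $\mathbb S$.

**Theorem 4.** *Let $m\ge2$ and $0<\kappa<1/m$.*

*(a) We have $t(d,m)+1\le r\le m$, and $r\le2p$ whenever $D_p>1/\kappa$. In particular,*

$$c_d\,m^{1/(d-1)}\le r\le C_d\,\kappa^{-1/(d-1)},$$

*with positive constants depending only on $d$.*

*(b) If $d=2$, then $r=m$.*

*(c) If $m\le d$, then $r=2$. If $d<m<2d$, then $r=3$.*

The proof is in Appendix B.

**(i) Growth.** When $\kappa$ is a fixed fraction of $1/m$, the exponent has order $m^{1/(d-1)}$. It therefore depends on the dimension, unlike the exponent $2m$ of Zhang and Zhang (2026) for Gaussian mixtures.

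**(ii) Exact values.** In (b) and (c) we have $r=t+1$, and there are no jumps in $(0,1/m)$. Tight designs give further values. In dimension $8$, the $240$ roots of $E_8$ form a $7$-design and $D_4=450$. Hence $r=8$ whenever $m\ge240$ and $1/450<\kappa<1/m$.

## 4 Practical Implications

**1. Choice of perturbations.** Any $\tau_1\lesssim n^{-1/4}$ leaves the rate unchanged, so a small numerical stabilizer is harmless. A larger $\tau_1$ should be paired with $\tau_2$ of constant order. If $k\ge2k_*$, even this pairing does not help.

**2. Routing dimension.** When $k<2k_*$, the slow phases are absent exactly when $d\ge k-k_*+1$. For even $k$, the smallest dimension that ensures this for all $k_*>k/2$ is $d=k/2$. This coincides with the choice in the language modeling experiments of Nguyen et al. (2025a), who follow Chi et al. (2022).

## 5 Conclusion

We have determined how the accuracy of the perturbed cosine router depends on both perturbations. Perturbing the embeddings lets duplicated experts hide in spherical designs, and perturbing the tokens can at best undo this effect.

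The analysis has several limitations. The rates are pointwise in $G_*$, unlike those of Heinrich and Kahn (2018), and they concern analytic experts with dense gating. Outside the cases listed above, we only bound $r$. The lower bound for the LSE itself is not shown to match when $\tau_1$ is the active term, or when $\delta^{1/r}$ is active and $r>t+1$. Finally, we make no claim about the effect of perturbation on optimization.

## Appendix A. Proof of Results in Section 2

When applying Lemmas 2 and 3 of Appendix C, we treat the $u_i$ as free parameters in the closed unit ball. This eliminates $\tau_1$. For each number of atoms, the gates and $g_G$ are then analytic in the parameters, $\tau_2$ and $x$, near a compact semialgebraic set.

### A.1 Proof of Theorem 1

Let $H$ be the Sobolev space on $\mathcal X$ of an integer order greater than $d/2$. Define

$$U=\sup_{\|f\|_H\le1}\Big|\frac1n\sum_i\varepsilon_if(X_i)\Big|,\qquad V=\sup_{\|f\|_H\le1}\Big|\frac1n\sum_if(X_i)-\int f\,d\mu\Big|.$$

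Point evaluations are uniformly bounded on $H$. Hence $U$ and $V$ are norms of averages of independent centered Hilbert-space vectors with bounded second moments, and $\mathbb E(U^2+V^2)\lesssim1/n$.

For $f=g_{\widehat G_n}-g_{G'}$, Lemma 3 gives $\|f\|_H\lesssim\|f\|_\mu$ and $\|f^2\|_H\lesssim\|f\|_\mu^2$. The definition of the LSE gives $\sum_if(X_i)^2\le2\sum_i\varepsilon_if(X_i)$. Therefore

$$(1-CV)\|f\|_\mu^2\le CU\|f\|_\mu.$$

If $CV\le1/2$, then $\|f\|_\mu\lesssim U$. Otherwise $\|f\|_\mu\lesssim1\lesssim V$. Squaring and taking expectations finishes the proof. ∎

### A.2 Reduction to the gates

Let $\Pi_j^G=\sum_{i\in\mathcal A_j}\pi_i$. Call $G'\in\mathcal G_k$ a *replica* if its set of expert parameters is exactly $\{\eta_1^*,\dots,\eta_{k_*}^*\}$.

**Lemma 1.** *For every $G\in\mathcal G_k$ and every replica $G'$,*

$$\sum_j\|\Pi_j^G-\Pi_j^{G'}\|_{C^1(\mathcal X)}+\max_i\|\eta_i-\eta^*_{j(i)}\|^2\lesssim\|g_G-g_{G'}\|_\mu.$$

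*Proof.* There are finitely many choices for the numbers of atoms and the cell assignments, so we fix them. By Lemma 2, it suffices to prove the bound along an analytic arc of parameters indexed by $\theta\downarrow0$. We may assume that $g_G=g_{G'}$ at $\theta=0$.

Group equal experts at $\theta=0$ and apply Definition 1. An expert other than the true ones would have a positive coefficient, so there is none. Hence $\Delta_i=\eta_i-\eta_{j(i)}^*$ vanishes at $\theta=0$.

Let $p\in[1,\infty]$ be the least order in $\theta$ of the $\Delta_i$, and write $h_j=h(\cdot,\eta_j^*)$. Taylor expansion gives

$$g_G-g_{G'}=\sum_j\big[A_jh_j+B_j^\top\nabla_\eta h_j+\langle S_j,\nabla_\eta^2h_j\rangle\big]+O(\theta^{3p}),$$

where

$$A_j=\Pi_j^G-\Pi_j^{G'},\qquad B_j=\sum_{i\in\mathcal A_j}\pi_i\Delta_i,\qquad S_j=\frac12\sum_{i\in\mathcal A_j}\pi_i\Delta_i\Delta_i^\top.$$

Let $\nu$ be the minimum of $2p$ and the orders of all the $A_j$ and $B_j^\top\nabla_\eta h_j$. If $\nu=\infty$, the left side of the lemma vanishes. Otherwise it is $O(\theta^\nu)$, and $\nu<3p$.

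The coefficients of $\theta^\nu$ in $A_j$ and $B_j$ have entries in $\mathcal F$. The coefficient in $S_j$ is zero if $\nu<2p$. If $\nu=2p$, it is $\frac12\sum_{i\in\mathcal A_j}\pi_i|_{\theta=0}\,\xi_i\xi_i^\top$, where $\xi_i$ is the coefficient of $\theta^p$ in $\Delta_i$.

By the choice of $\nu$ and Definition 1, the coefficient of $\theta^\nu$ in $g_G-g_{G'}$ is a nonzero analytic function on $\mathcal X$. Thus $\|g_G-g_{G'}\|_\mu\gtrsim\theta^\nu$ along the arc. ∎

When $\|g_G-g_{G'}\|_\mu$ is small, Lemma 1 shows that every cell of $G$ is nonempty. We can then define

$$N_j(y)=\sum_{i\in\mathcal A_j}\frac{w_i}{w_j^*}\exp(e_i^\top y),\qquad T_{jl}^G=\frac{N_j}{N_l}.$$

We have $T_{jl}^G\circ\phi=\Pi_j^G\pi_l^*/(\Pi_l^G\pi_j^*)$, and all gates are bounded below and bounded in $C^1(\mathcal X)$. Lemma 1 therefore controls $D=T_{jl}^G-T_{jl}^{G'}$, composed with $\phi$, in $C^1(\mathcal X)$.

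Put $R=1/(1+\tau_2)\in[1/2,1]$. At $\omega\in\mathbb S$, the map $\phi$ has value $R\omega$ and radial derivative $\tau_2R^2\omega$. Consequently,

$$\sup_{\omega\in\mathbb S}|D(R\omega)|+\tau_2\sup_{\omega\in\mathbb S}|\omega^\top\nabla D(R\omega)|\lesssim\|g_G-g_{G'}\|_\mu.\tag{2}$$

Finally, the symmetry $\omega\mapsto-\omega$ shows that the transform of any cloud satisfies

$$\int\omega^\top\nabla N(R\omega)\,d\omega=\sum_iv_i\int(z_i^\top\omega)\sinh(Rz_i^\top\omega)\,d\omega\ge\frac Rd\sum_iv_i\|z_i\|^2.\tag{3}$$

### A.3 Proof of Theorem 2

**Upper bound.** Since $\rho=\rho(G)\le4$, we may assume that $\delta$ is small. Under (B.2) we may also assume that $\tau_1$ is small. We use (2) with $G'=G_*$, for which $T_{jl}^{G'}=1$. Put $W_j=\sum_{i\in\mathcal A_j}w_i$, and $v_i=w_i/W_j$ for $i\in\mathcal A_j$.

**Step 1: The bounds $\delta^{1/r}$ and $(\delta/\tau_2)^{1/2}$ under (B.1).** Every cell has at most $m$ atoms. Because $k<2k_*$, some cell $\mathcal A_l=\{i_0\}$ is a singleton. With $z_i=e_i-e_{i_0}$, we have $\rho\le2\max_i\|z_i\|$ and

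$$T_{jl}^G(y)=\lambda_j\sum_{i\in\mathcal A_j}v_i\exp(z_i^\top y),\qquad\lambda_j=\frac{W_j/w_j^*}{W_l/w_l^*}\asymp1.$$

By (2), the cloud $(v_i,Rz_i)_{i\in\mathcal A_j}$ has oscillation $O(\delta)$. Lemma 4 and compactness imply that its radius tends to zero with $\delta$, uniformly.

It follows that $\lambda_j\to1$ for all $j$. Both $(W_j)$ and $(w_j^*)$ sum to one, so $W_j\to w_j^*$.

Choose $\kappa'<\kappa$ with the same exponent $r$. For small $\delta$, all $v_i$ are at least $\kappa'$, and the definition of $r$ gives $\rho^r\lesssim\delta$. The derivative term in (2), together with (3), gives $\tau_2\rho^2\lesssim\delta$.

**Step 2: Consistency under (B.2).** We claim that $\max_i\|e_i\|\to0$ as $(\delta,\tau_1)\to0$. Pass to a subsequence on which the cells are fixed and all parameters converge.

In the limit, (2) says that all the $N_j$ agree on a sphere. By Lemma 4, the set $\{e_i:i\in\mathcal A_j\}$ is then the same for all $j$. Any $e$ in this set satisfies $\|u_j^*+e\|=\|u_j^*\|=1$ for every $j$, that is,

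$$2e^\top u_j^*=-\|e\|^2.$$

The hyperplane condition in (B.2) forces $e=0$.

**Step 3: The bound $\delta^{1/2}+\tau_1$.** In both cases $\rho$ is now small. Let $\bar e_j$ and $\Sigma_j$ be the mean and covariance of $(e_i)_{i\in\mathcal A_j}$ under the weights $v_i$. For $\|y\|\le1$,

$$\log N_j(y)=\log(W_j/w_j^*)+\bar e_j^\top y+\tfrac12y^\top\Sigma_jy+O(\rho^3).$$

By (2), $\log N_j-\log N_l=O(\delta)$ on $R\mathbb S$. Its odd part gives $\|\bar e_j-\bar e_l\|\lesssim\delta+\rho^3$. Its even part shows that $\Sigma_j-\Sigma_l$ is within $O(\delta+\rho^3)$ of a multiple of the identity.

Fix $i'\in\mathcal A_j$ and put $\nu_j=u_{i'}/\|u_{i'}\|$. All the $u_i$ have norm $1-O(\tau_1)$, bounded away from zero. For $i\in\mathcal A_j$,

$$2u_{i'}^\top(e_i-e_{i'})=\|u_i\|^2-\|u_{i'}\|^2-\|e_i-e_{i'}\|^2=O(\tau_1+\rho^2).$$

Hence $\nu_j^\top\Sigma_j\nu_j\lesssim\chi$, where $\chi=\delta+\tau_1^2+\rho^3$. The least eigenvalue of every $\Sigma_j$ is thus $O(\chi)$. The multiples of the identity above must then be $O(\chi)$, so $\|\Sigma_j-\Sigma_l\|\lesssim\chi$.

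Under (B.1), one of the $\Sigma_l$ is zero. Under (B.2), Step 2 shows that the $\nu_j$ are close to a fixed spanning set, so

$$\operatorname{tr}\Sigma_1\lesssim\sum_j\nu_j^\top\Sigma_1\nu_j\lesssim\chi.$$

In either case, every $\Sigma_j$ is $O(\chi)$. Since the weights are bounded below,

$$\rho^2\lesssim\max_j\operatorname{tr}\Sigma_j+\max_{j,l}\|\bar e_j-\bar e_l\|^2\lesssim\delta+\tau_1^2+\rho^3.$$

Absorbing the last term gives $\rho\lesssim\delta^{1/2}+\tau_1$. Under (B.1), both bounds of Step 1 are at least $\delta^{1/2}$, because $r\ge2$ by Theorem 4. Combining the steps gives $\rho\lesssim M(\delta,\tau)$.

**Lower bound.** The admissible vectors $u$ form a shell. This shell contains the ball of radius $c\tau_1$ about each $u_j^*$, as well as the sphere of radius $\|u_j^*\|$ about the origin.

Take a cloud of small radius $\epsilon$ for which all the $u_1^*+z_i$ are admissible. Suppose that its weights are at least a fixed $\kappa''>\kappa$, and put $\bar N=\int N\,d\omega=1+O(\epsilon^2)$.

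Replace the first true atom by atoms with weights $w_1^*v_i/\bar N$, vectors $u_1^*+z_i$ and expert parameter $\eta_1^*$. Then renormalize the weights. For small $\epsilon$, the result is a replica $G'\in\mathcal G_k$ with $\rho(G')\ge\epsilon$ and $T_{12}^{G'}=N/\bar N$.

On the unit ball, $\nabla N=\sum_iv_iz_i+O(\epsilon^2)$, and $\|\sum_iv_iz_i\|\lesssim\operatorname{osc}N+\epsilon^2$. Since $\|\phi(x)-x/\|x\|\|\lesssim\tau_2$ on $\mathcal X$, we obtain

$$\sup_{\mathcal X}|g_{G'}-g_{G_*}|\lesssim\sup_{\mathcal X}|N\circ\phi-\bar N|\lesssim\operatorname{osc}N+\tau_2\epsilon^2.\tag{4}$$

We use three constructions.

*Tangential pair.* Rotate $u_1^*$ in a plane by two opposite angles, so that it moves a distance $\epsilon$, and give both points weight $1/2$. This is admissible for every $\tau_1$, and $\operatorname{osc}N\lesssim\epsilon^2$. Taking $\epsilon=c\delta^{1/2}$ gives the lower bound $c\delta^{1/2}$.

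*Extremal cloud, under (B.1).* Choose $\kappa''>\kappa$ with the same exponent $r$. Use a minimizer for $\psi(\kappa'',\epsilon)$, where

$$\epsilon=c\min\{\tau_1,\ (\delta/\tau_2)^{1/2},\ \delta^{1/r}\}.$$

The resulting model is admissible, and (4) bounds its regression error by $\delta$ when $c$ is small.

*Replication, under (B.2).* As in Zhang and Zhang (2026), split every true atom evenly between $u_j^*$ and $u_j^*+e$, with $\|e\|=c\tau_1$. The regression function is unchanged, while $\rho=c\tau_1$. ∎

### A.4 Proof of Theorem 3

**(a)** We have $M(\lambda\delta,\tau)\le(1+\lambda)M(\delta,\tau)$ for $\lambda>0$. Theorem 2 and the bound $\rho\le4$ therefore give

$$\rho(\widehat G_n)\lesssim\big(1+\sqrt n\,\|g_{\widehat G_n}-g_{G_*}\|_\mu\big)\rho_n.$$

Now apply Theorem 1. The bound for the experts follows from Theorem 1 and Lemma 1.

**(b)** Take $G'$ from Theorem 2 with $\delta=n^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is at most $1/2$. Pinsker's inequality gives the claim.

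**(c)** We prove the second statement first.

**Step 1: A statistic that detects the cloud.** Let $\mathsf P$ be the projection onto spherical harmonics of degree $t+1$. Define the seminorm

$$[T]=\|\mathsf P\,T(R\,\cdot)\|_{L^2(d\omega)}+\tau_2\Big|\int\omega^\top\nabla T(R\omega)\,d\omega\Big|.$$

The function $T_{12}^G$ is unchanged by a common shift of the $e_i$. Its derivatives of order $p$ on the unit ball are therefore $O(\rho(G)^p)$.

The projection $\mathsf P$ annihilates the Taylor polynomial of degree $t$, and $\int\omega\,d\omega=0$. Hence, whenever the cells of $G$ are nonempty,

$$[T_{12}^G]\lesssim\rho(G)^{t+1}+\tau_2\rho(G)^2.\tag{5}$$

**Step 2: A nearby alternative.** Take a spherical $t$-design with at most $m$ points. By the maximality of $t$, it is not a $(t+1)$-design. Scale it to radius $\epsilon=L\epsilon_n$, where $L$ is a large constant, and form the replica $G'$ as in Appendix A.3. This is admissible for large $n$ if $\tau_1\ge C\epsilon_n$.

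The design property gives $\operatorname{osc}N\lesssim\epsilon^{t+1}$. Its failure in degree $t+1$ gives $\|\mathsf P\,N(R\,\cdot)\|\gtrsim\epsilon^{t+1}$. Moreover,

$$n^{-1/2}\le\epsilon_n^{t+1}+\tau_2\epsilon_n^2\le2n^{-1/2}.$$

Thus (3) and (4) yield

$$[T_{12}^{G'}]\gtrsim L^2n^{-1/2},\qquad\sup_{\mathcal X}|g_{G'}-g_{G_*}|\lesssim L^{t+1}n^{-1/2}.$$

**Step 3: Change of measure.** Suppose that the data come from $G'$. By Theorem 1 and (2), with probability at least $1/2$ we have

$$[T_{12}^{\widehat G_n}-T_{12}^{G'}]\le C_0n^{-1/2},$$

where $C_0$ does not depend on $L$. For large $L$, inequality (5) then forces $\rho(\widehat G_n)\ge\epsilon_n$.

Under $G_*$, the likelihood ratio of $G'$ to $G_*$ has second moment at most $\exp(n\sup_{\mathcal X}|g_{G'}-g_{G_*}|^2)$, which is bounded. By the Cauchy–Schwarz inequality, the event $\rho(\widehat G_n)\ge\epsilon_n$ has probability at least $c$ under $G_*$.

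For the first statement, repeat the argument with the tangential pair, replacing $t$ by $1$ and $\epsilon_n$ by $n^{-1/4}$. The degree-two harmonic component of its transform has exact order $\epsilon^2$, and the pair is admissible for every $\tau_1$. ∎

## Appendix B. Proof of Theorem 4

The link between spherical quadrature and nearly constant potentials is classical; see Korevaar and Meyers (1993).

**Step 1: Lower bounds.** For a spherical $t$-design $(y_i)$, the sum $\sum_i(y_i^\top\omega)^p$ is constant on $\mathbb S$ for each $p\le t$. The equally weighted cloud $(\epsilon y_i)$ thus has oscillation $O(\epsilon^{t+1})$, so $r\ge t+1$.

An antipodal pair is a $1$-design, a regular simplex is a $2$-design, and a regular $m$-gon is an $(m-1)$-design when $d=2$. Bondarenko et al. (2013) proved that a $t$-design with $m$ points exists whenever $m\ge C_dt^{d-1}$. These facts give all the stated lower bounds.

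**Step 2: A limiting quadrature rule.** Suppose that $r>s$ for an integer $s\ge1$. Take minimizers for $\psi(\kappa,\epsilon)$, and pass to a subsequence on which the weights converge and $z_i/\epsilon\to y_i$.

Let $P$ be a homogeneous harmonic polynomial of degree $1\le p\le s$. By the Funk–Hecke formula, there is $c_p>0$ such that

$$\int NP\,d\omega=c_p\,\epsilon^p\sum_iv_iP(z_i/\epsilon)+O(\epsilon^{p+1}).$$

The left side is $O(\epsilon^r)$. Hence the limit satisfies

$$\sum_iv_iP(y_i)=P(0)\quad\text{for every harmonic polynomial }P\text{ of degree at most }s.\tag{6}$$

Here $v_i\ge\kappa$ and $\|y_i\|\le1$, and we may assume $\|y_1\|=1$. It remains to exclude (6) for suitable $s$.

**Step 3: The case $s=m$.** Project onto a plane containing $y_1$, and identify it with $\mathbb C$. The projected points $\zeta_i$ satisfy $\sum_iv_i\zeta_i^p=0$ for $1\le p\le m$. After merging equal values and discarding zeros, this contradicts the invertibility of a Vandermonde matrix. Hence $r\le m$, which also proves (b).

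**Step 4: The case $s=2p$.** We extend the argument of Delsarte et al. (1977) to points inside the ball. Let $K$ be the reproducing kernel for polynomials of degree at most $p$ on $\mathbb S$.

The harmonic extension $P$ of $K(\cdot,y_1)^2$ is a polynomial of degree at most $2p$. It is nonnegative on the ball by the maximum principle. Also $P(y_1)=D_p^2$ and $P(0)=D_p$.

Equation (6) now gives $\kappa D_p^2\le D_p$. Therefore $r\le2p$ whenever $D_p>1/\kappa$. Since $D_p$ has order $p^{d-1}$, this proves (a).

**Step 5: The cases $s=2$ and $s=3$.** Let $y$ be the random vector equal to $y_i$ with probability $v_i$. If $s\ge2$, then (6) gives $\mathbb Ey=0$ and, after rescaling, $\mathbb Eyy^\top=I$. This requires $m\ge d+1$.

Now let $s=3$. The form $\mathbb E(\xi^\top y)^3$ vanishes on the complex cone $\xi^\top\xi=0$, because $(\xi^\top y)^3$ is then harmonic in $y$. It therefore equals $3(\gamma^\top\xi)(\xi^\top\xi)$ for some $\gamma\in\mathbb R^d$.

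Suppose that $m\le2d-1$. We use a dimension count in the spirit of Otsuki (1953). The affine functions have codimension at most $d-2$ among all functions on the support of $y$. Thus the two conditions "$\zeta^\top\zeta=0$" and "$(\zeta^\top y)^2$ is affine on the support" amount to at most $d-1$ homogeneous equations. They have a nonzero solution $\zeta\in\mathbb C^d$.

For $Z=\zeta^\top y$, we have $\mathbb EZ^2=0$. Differentiating the cubic form gives $\mathbb E[Z^2y]=2(\gamma^\top\zeta)\zeta$. These moments determine the affine function $Z^2$, so

$$Z^2=2(\gamma^\top\zeta)Z.$$

Hence $Z$ takes at most one nonzero value. Since $\mathbb EZ=0$, it vanishes identically. This contradicts $\mathbb E|Z|^2=\|\zeta\|^2>0$, and (c) follows. ∎

## Appendix C. Auxiliary Results

Lemmas 2 and 3 are standard tools of analytic geometry, which has been applied to singular statistical models by Watanabe (2009). Inequalities like Lemma 3 are studied by Roytwarf and Yomdin (1997).

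**Lemma 2.** *Let $P,Q\ge0$ be continuous subanalytic functions on a compact semialgebraic set $K$. Suppose that $Q=O(P)$ as $\theta\downarrow0$ along every arc in $K$ that is analytic at $\theta=0$. Then $Q\le CP$ on $K$.*

*Proof.* Otherwise the subanalytic set

$$\{(\lambda,c)\in K\times(0,1]:P(\lambda)<cQ(\lambda)\}$$

has a limit point $(\lambda_0,0)$. The curve selection lemma (Hironaka, 1973) provides an analytic arc that starts at this point and lies in the set for $\theta>0$. Along it $P/Q\to0$, which is a contradiction. ∎

If $f_\lambda(x)$ is analytic near $K\times\mathcal X$, then $\|f_\lambda\|_\mu^2$ is analytic in $\lambda$, and $\|f_\lambda\|_{C^p(\mathcal X)}$ is continuous and subanalytic. So Lemma 2 applies to these norms.

**Lemma 3.** *For such a family and any integer $p\ge0$, we have $\|f_\lambda\|_{C^p(\mathcal X)}\lesssim\|f_\lambda\|_\mu$ on $K$.*

*Proof.* Along an analytic arc, either $f_\lambda\equiv0$ or $f_\lambda=\theta^\nu f_\nu+O(\theta^{\nu+1})$ in $C^p(\mathcal X)$, with $f_\nu$ analytic and nonzero. Since $\mathcal X$ is connected and $\mu$ has a density, $\|f_\nu\|_\mu>0$. Apply Lemma 2. ∎

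**Lemma 4.** *For distinct $z_i\in\mathbb R^d$, the functions $\exp(z_i^\top\omega)$ are linearly independent on $\mathbb S$.*

*Proof.* Choose a plane on which the projections $\zeta_i\in\mathbb C$ of the $z_i$ are distinct. On its unit circle $|s|=1$, the functions equal $\exp((\bar\zeta_is+\zeta_i/s)/2)$. Any linear relation extends to $s\in\mathbb C\setminus\{0\}$. As $s\to\infty$ along a generic ray, one term with a nonzero coefficient dominates the others. ∎

**Proposition 1.** *Let $h(x,(a,b))=\sigma(a^\top x+b)$, where $\sigma$ is tanh, sigmoid or GELU. Suppose that the first coordinate of $a$ is positive on $\Omega$. Then $h$ is radially identifiable.*

*Proof.* An identity as in Definition 1 extends analytically to $\mathbb R^d\setminus\{0\}$. It reads

$$\sum_l\big[A_l\sigma(z_l)+\tilde B_l\sigma'(z_l)+\tilde S_l\sigma''(z_l)\big]=0,$$

where $z_l=a_l^\top x+b_l$, $\tilde B_l=B_l^\top(x,1)$ and $\tilde S_l=\sum_ic_{li}(\xi_{li}^\top(x,1))^2$. Note that $\tilde S_l\equiv0$ forces every $\xi_{li}$ to vanish.

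Restrict to a ray $x=s\omega$. For a dense set of directions, the functions $z_l=\alpha_ls+b_l$ have $\alpha_l\ne0$ and are distinct up to sign. All the coefficients are meromorphic at $s=\infty$.

*Tanh and sigmoid.* Suppose that some coefficient is nonzero on the ray. Among the indices with a nonzero coefficient, choose $l$ with the largest $|\alpha_l|$.

The poles of $\sigma$ are the odd multiples of a fixed imaginary number. Consider the poles of $\sigma(z_l)$ that correspond to large primes. If another of these indices $l'$ shared two of them, then $\alpha_{l'}/\alpha_l$ would be an integer, hence $\pm1$. Comparing real parts would give $z_{l'}=\pm z_l$, which is excluded.

So infinitely many of these poles belong to $l$ alone. At each of them, $\sigma$, $\sigma'$ and $\sigma''$ have poles of orders one, two and three. Thus $\tilde S_l$ has zeros accumulating at infinity, and it vanishes identically. The same argument then applies to $\tilde B_l$ and finally to $A_l$, which is a contradiction.

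*GELU.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, so that $\sigma(z)=z\Phi(z)$. The identity becomes $\sum_l[P_l\Phi(z_l)+Q_l\varphi(z_l)]=0$, where

$$P_l=A_lz_l+\tilde B_l,\qquad Q_l=\tilde B_lz_l+\tilde S_l(2-z_l^2).$$

Write $\Phi(z)=\mathbf 1_{z>0}-\varphi(z)J(z)$. As $|z|\to\infty$ on the real line, $J$ has the divergent asymptotic series $\sum_{p\ge0}(-1)^p(2p-1)!!\,z^{-2p-1}$.

Let $s\to+\infty$. The sum $\sum_{\alpha_l>0}P_l$ decays faster than every power of $s$, so it is zero. This leaves

$$\sum_l\big(Q_l-P_lJ(z_l)\big)\varphi(z_l)=0.$$

If $(P_l,Q_l)\neq0$, then $Q_l-P_lJ(z_l)$ is asymptotic to a nonzero multiple of a power of $s$. Otherwise the divergent series would be the Laurent series of $Q_l/P_l$. The ratios of the different $\varphi(z_l)$ tend to zero or infinity at least exponentially, so one term would dominate the sum. Therefore all $P_l$ and $Q_l$ vanish.

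By continuity, $\tilde S_l(2-z_l^2)=A_lz_l^2$ on $\mathbb R^d\setminus\{0\}$. Along rays, $A_l$ is bounded at infinity and the $c_{li}$ have positive limits. Hence the $a$-components of the $\xi_{li}$ vanish. Evaluating at a nonzero point where $z_l=0$ shows that their $b$-components vanish too. Thus $S_l=0$, and then $A_l=\tilde B_l=0$. ∎
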